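\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Definition}{Definition}
\numberwithin{equation}{section}

\renewcommand{\qed}{\hfill\rule{2mm}{2mm}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\up}{\underline{p}}
\newcommand{\uq}{\underline{q}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{The randomness needed for universal detection in multidetector networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how much randomness is needed to poll a network of~\(n\)
detectors. Each time it is polled, detector~\(i\) independently detects a source
with an unknown probability~\(p_i.\) One detector is polled per time slot, in an
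order drawn at random in advance. Independent uniform polling has expected
detection time~\(1/\bar p,\) where~\(\bar p\) is the average of the~\(p_i,\) and
no scheme can guarantee less in terms of~\(\bar p\) alone. We call a scheme
\emph{universal} if its expected detection time is at most~\(1/\bar p\) for every
configuration in~\((0,1)^n.\)

We show that the least entropy of a universal scheme is~\(3\log_2 n+O(1)\) bits
and that the least number of polling sequences it can use is of order~\(n^3.\)
The lower bound holds already for the first six slots, and the upper bound comes
from a probabilistic existence argument. If a scheme must do as well as
independent polling in its miss probability, for every configuration and every
round length, the least entropy rises to~\((n/e)\log_2 e+O(\log n).\)

\vspace{0.1in}\noindent\textbf{Key words:} detection capacity, multidetector
network, universal scheme, entropy.
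\end{abstract}

\section{Introduction}
\subsection*{Model Description}
We use the detection model of Ganesan~(2017), with no upper limit on the number of
time slots. A source is watched by~\(n\geq 2\) detectors, indexed
by~\([n]=\{1,\ldots,n\}.\) A \emph{configuration} is a
vector~\(\up=(p_1,\ldots,p_n)\in(0,1)^n.\) Whenever detector~\(i\) is polled, it
detects the source with probability~\(p_i,\) independently of everything else.
We put~\(q_i=1-p_i\) and write~\(\bar p\) and~\(\bar q\) for the averages of the
entries of~\(\up\) and~\(\uq.\)

A \emph{detection scheme} is a random sequence~\(\Pi=(\Pi(1),\Pi(2),\ldots)\)
in~\([n]\) whose law does not depend on~\(\up.\) Detector~\(\Pi(t)\) is polled in
slot~\(t,\) and repetitions are allowed. Let~\(T_{det}\) be the first slot in which
the source is detected. For a fixed configuration, the probability of missing the
source in a round of~\(r\) slots and the expected detection time are
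\begin{equation}\label{t_def}
M_r(\uq)=\E\prod_{t=1}^{r}q_{\Pi(t)}\qquad\text{and}\qquad
T(\up)=\E T_{det}=\sum_{r\geq 0}M_r(\uq).
\end{equation}
We measure the randomness of a scheme by its Shannon entropy~\(H(\Pi)\) in bits,
taken to be infinite if the law of~\(\Pi\) is not discrete.

\subsubsection*{Independent polling and ring schemes}
If the~\(\Pi(t)\) are independent and uniform, then~\(M_r(\uq)=\bar q^{\,r}\)
and~\(T(\up)=1/\bar p.\) This scheme spends~\(\log_2 n\) fresh bits in every slot.

A \emph{ring} is a bijection~\(\sigma:\mathbb{Z}_n\rightarrow[n].\) Given a fixed
list~\(\sigma_1,\ldots,\sigma_m\) of rings, the corresponding \emph{ring scheme}
picks~\((l,s)\) uniformly from~\([m]\times\mathbb{Z}_n\) and
sets~\(\Pi(t)=\sigma_l(s+t)\) for all~\(t.\) It uses at most~\(mn\) sequences.
The \emph{shuffled scheme} is the ring scheme whose list consists of all~\(n!\)
rings, and we denote its expected detection time by~\(T_{sh}(\up).\)

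\subsection*{Universal Detection}
Ganesan~(2017) takes the~\(p_i\) to be independent and identically distributed on a
finite set, with mean~\(p_{av}.\) He shows that the detection capacity, the least
time achievable for most configurations as~\(n\rightarrow\infty,\)
equals~\(1/p_{av}.\) By his characterization of the optimal schemes, some
randomness is necessary but very little is sufficient. It is enough to pick one of
many long disjoint blocks of detectors and poll it in order, so the entropy may
grow arbitrarily slowly.

Such a scheme is slow on some configurations. Independent polling, on the other
hand, attains the value~\(1/\bar p\) for every configuration and every~\(n.\) No
better guarantee in terms of~\(\bar p\) is possible, since all schemes
have~\(T(\up)=1/\bar p\) when~\(p_1=\cdots=p_n.\) We ask how much randomness this
guarantee costs.

\begin{Definition}
A detection scheme is \emph{universal} if
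\begin{equation}\label{univ}
T(\up)\leq\frac{1}{\bar p}\qquad\text{for all }\up\in(0,1)^n.
\end{equation}
It is \emph{strongly universal} if~\(M_r(\uq)\leq\bar q^{\,r}\) for all~\(r\geq1\)
and all~\(\uq\in(0,1)^n.\)
\end{Definition}

Although~(\ref{univ}) permits no error term, polynomially many sequences turn out
to suffice. Our main result finds their number up to a constant factor.

\begin{Theorem}\label{main_thm}
There is an absolute constant~\(C\) for which the statements below hold for
all~\(n\geq2.\)\\
\((a1)\) For every~\(0<\eta\leq1\) there is a ring scheme with at
most~\(Cn^2/\eta^2\) rings such that, for every configuration~\(\up,\)
\begin{equation}\label{main_up}
|T(\up)-T_{sh}(\up)|\leq\eta\left(\frac{1}{\bar p}-T_{sh}(\up)\right).
\end{equation}
In particular, this scheme is universal.\\
\((a2)\) Every universal scheme satisfies
\begin{equation}\label{main_low}
H(\Pi(1),\ldots,\Pi(6))\geq3\log_2n-C.
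\end{equation}
Consequently, the least entropy of a universal scheme is~\(3\log_2n+O(1)\) and the
least number of sequences in the support of a universal scheme is~\(\Theta(n^3).\)
\end{Theorem}

Thus the randomness that independent polling spends in three slots is, up to a
bounded number of bits, necessary and sufficient for all slots. By~(\ref{main_up}),
the same budget also retains any fixed fraction~\(1-\eta\) of the advantage of the
shuffled scheme, whose entropy is~\(\log_2n!.\) The guarantee for the miss
probabilities is exponentially more expensive.

\begin{Theorem}\label{strong_thm}
Let~\(n\geq2.\) Every strongly universal scheme has entropy at
least~\(\lfloor n/e\rfloor\log_2e.\) There is a strongly universal ring scheme with
at most~\(Cn^{10}e^{n/e}\) rings, where~\(C\) is an absolute constant. Hence the
least entropy of a strongly universal scheme is~\((n/e)\log_2e+O(\log n).\)
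\end{Theorem}

Reducing the randomness of a sampling procedure at the price of a small error is a
classical subject; see the survey by Goldreich~(2011). Among results on random
orders, Broder et al~(2000) show that min-wise independence needs exponentially
many permutations when it is exact and polynomially many when it is approximate.
Hajiaghayi et al~(2021) study orders of low entropy for secretary problems. As in
that literature, we build our schemes by random sampling. The additional point here
is that the sampling error must stay below the gain from polling without
replacement, and this gain vanishes at the constant configurations.

The exponent~\(3\) has a simple heuristic explanation. When the~\(p_i\) and their
spread are of constant order, the gain is of order~\(1/n,\) while a random list
of~\(K\) sequences has worst case error of order~\(\sqrt{n/K}.\) The latter is the
scale of hypergraph discrepancy (Bollob\'as and Scott~(2006)). The same crossover,
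at~\(n^3\) edges, was noted by R\"aty and Tomon~(2024) for bisections of random
hypergraphs.

The main difficulty in~\((a2)\) is that~(\ref{univ}) is one-sided, so a scheme might
arrange for all its large errors to have the favourable sign. The closest results
we know concern positive discrepancy. R\"aty and Tomon~(2024) show that it is at
least of order~\(n\sqrt d\) for uniform hypergraphs of average
degree~\(d<n^{2/3},\) and R\"aty, Sudakov and Tomon~(2023) show that for graphs
this bound fails beyond that range. Our problem corresponds to degrees up to
order~\(n^2.\) We borrow from these papers, and ultimately from Goemans and
Williamson~(1995), the idea of testing with rounded Gaussian vectors. We use it in
two stages, first to choose a configuration and then to bound the trace norm of a
Hessian at that configuration.

Section~\ref{prelim} collects the estimates on rings and on universal schemes.
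Theorem~\ref{main_thm} is deduced from them in Section~\ref{pf1}, and
Section~\ref{pf2} contains the proof of Theorem~\ref{strong_thm}.

\section{Preliminary estimates}\label{prelim}
The letters~\(c\) and~\(C\) stand for positive absolute constants that may change
from line to line. We write~\(|\cdot|\) for the Euclidean norm of the entries of a
vector, matrix or tensor,~\(\|\cdot\|_2\) for the~\(L^2\) norm of a random variable
and~\(\one\) for the all ones vector.

\subsection*{Detection time of a ring}
For a ring~\(\sigma,\) let~\(T_\sigma(\up)\) be the expected detection time of the
ring scheme with the single ring~\(\sigma.\) Thus~\(T_{sh}=\E_\sigma T_\sigma,\)
where~\(\E_\sigma\) is the average over all rings. For~\(A\subseteq[n]\)
and~\(x\in\mathbb{R}^n,\) define the quadratic
form~\(F(\sigma,A,x)=\sum_{d=1}^{n-1}F_d,\) where
\begin{equation}\label{f_def}
F_d=\sum_{s\in\mathbb{Z}_n}x_{\sigma(s)}x_{\sigma(s+d)}\,
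\ind\big(\sigma(s+j)\notin A\text{ for all }0<j<d\big).
\end{equation}
Observe that~\(F(\sigma,\emptyset,x)=\sum_{i\neq j}x_ix_j\) does not depend
on~\(\sigma.\) The first lemma expresses the error of one ring and the gain of the
shuffled scheme in comparable terms.

\begin{Lemma}\label{lem_ring}
Fix a configuration and set~\(x=\uq-\bar q\one,\)~\(q_*=\prod_iq_i\)
and~\(\Lambda=n\bar p^{\,2}(1-q_*).\) Let~\(A\) be a random set containing
each~\(i\) independently with probability~\(p_i.\) Then
\begin{equation}\label{ring_id}
\Lambda\big(T_\sigma(\up)-T_{sh}(\up)\big)
=\E_A\big(F(\sigma,A,x)-\E_\sigma F(\sigma,A,x)\big)
\end{equation}
for every ring~\(\sigma,\) and
\begin{equation}\label{gain}
\Lambda\left(\frac1{\bar p}-T_{sh}(\up)\right)
\geq\frac{|x|^2}{3}\,\E_A\frac{\ind(A\neq\emptyset)}{\#A+1}.
\end{equation}
\end{Lemma}
\noindent\emph{Proof of Lemma~\ref{lem_ring}}:
Let~\(y_s\) be the expected detection time when polling begins at~\(\sigma(s).\)
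Then~\(y_s=1+q_{\sigma(s)}y_{s+1},\) and so~\(z_s=\bar py_s-1\) satisfies
\[z_s=x_{\sigma(s)}+q_{\sigma(s)}z_{s+1}.\]
Since~\(\sum_ix_i=0,\) summing over~\(s\)
gives~\(\bar p\sum_sz_s=\sum_sx_{\sigma(s)}z_{s+1}.\) Iterating the recursion once
around the ring gives
\[(1-q_*)z_{s+1}=\sum_{d=1}^{n}x_{\sigma(s+d)}\prod_{0<j<d}q_{\sigma(s+j)}.\]
As~\(\sum_sz_s=n\bar p\,(T_\sigma(\up)-1/\bar p),\) we get
\[\Lambda\left(T_\sigma(\up)-\frac1{\bar p}\right)
=\E_AF(\sigma,A,x)+\sum_ix_i^2\prod_{j\neq i}q_j,\]
where the last sum comes from~\(d=n.\) That sum does not depend on~\(\sigma,\)
and~(\ref{ring_id}) follows.

To prove~(\ref{gain}), let~\(\psi(u)=\prod_i(1-up_i)=\E_A(1-u)^{\#A}\)
and~\(\psi_i(u)=\psi(u)/(1-up_i).\) All integrals below are over~\(u\in[0,1].\)
From~\(-\psi'=\sum_ip_i\psi_i\) and integration by parts,
\begin{equation}\label{parts}
1-q_*=\int\sum_ip_i\psi_i,\qquad
\E_A\frac{\ind(A\neq\emptyset)}{\#A+1}=\int\psi-q_*=\int u\sum_ip_i\psi_i.
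\end{equation}
Ring schemes satisfy~\(M_{r+n}=q_*M_r,\)
so~\((1-q_*)T_{sh}(\up)=\E\min(T_{det},n).\) Think of~\(A\) as the set of detectors
that succeed in the first pass. Given~\(A,\) the mean of~\(\min(T_{det},n)\)
is~\((n+1)/(\#A+1)\) if~\(A\neq\emptyset\) and~\(n\) otherwise.
Using~(\ref{parts}) and~\(\psi_i=\psi+up_i\psi_i,\) we find
\[(1-q_*)T_{sh}(\up)=(n+1)\int\psi-q_*=\int\sum_i\psi_i.\]
Therefore
\begin{align}
(1-q_*)\big(1-\bar pT_{sh}(\up)\big)
&=\int\psi\sum_i(p_i-\bar p)\left(\frac1{1-up_i}-\frac1{1-u\bar p}\right)\nonumber\\
&=\int\psi\sum_i\frac{ux_i^2}{(1-up_i)(1-u\bar p)}\;\geq\;|x|^2\int u\psi.\label{gain2}
\end{align}
Finally,~\(\int u(1-u)^k=\frac1{(k+1)(k+2)}\) grows by a factor of at most~\(3\)
when~\(k\) decreases by one. Since~\(\psi_i(u)=\E_A(1-u)^{\#(A\setminus\{i\})},\)
this shows that~\(\int u\psi_i\leq3\int u\psi.\) The last expression
in~(\ref{parts}) is thus at most~\(3n\bar p\int u\psi,\) and
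multiplying~(\ref{gain2}) by~\(n\bar p\) yields~(\ref{gain}).\qed

\subsection*{Fluctuations of a random ring}
\begin{Lemma}\label{lem_mgf}
Let~\(\#A=k\geq1,\) let~\(x\) be a unit vector with~\(\sum_ix_i=0\) and
let~\(\sigma\) be a uniformly random ring. There is an absolute
constant~\(C_1\geq4\) such that~\(F=F(\sigma,A,x)\) satisfies
\begin{equation}\label{mgf}
\E e^{\lambda(F-\E F)}\leq\exp\left(\frac{C_1\lambda^2n}{k^2}\right)
\qquad\text{for }|\lambda|\leq\frac{k}{8n}.
\end{equation}
\end{Lemma}
\noindent\emph{Proof of Lemma~\ref{lem_mgf}}:
We begin by showing that for~\(1\leq d\leq n-1,\)
\begin{equation}\label{fd_est}
\|F_d\|_2\leq\frac{C}{\sqrt n}\left(\frac{n}{n-d}\right)^{3/4}e^{-dk/(4n)}.
\end{equation}
Let~\(\xi_s\) be the~\(s^{th}\) summand in~(\ref{f_def}), let~\(\chi_s\) be the
indicator in it and put~\(L=\sum_{s=1}^{n-d}\xi_s.\) The~\(n\) rotations of~\(L\)
have the same law and add up to~\((n-d)F_d.\) Hence
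\begin{equation}\label{rot}
\|F_d\|_2\leq\frac{n}{n-d}\|L\|_2.
\end{equation}
Given~\(\sigma(s)\) and~\(\sigma(s+d),\) the probability that~\(\chi_s=1\) is at most
\begin{equation}\label{chi_est}
\left(1-\frac{\max(k-2,0)}{n}\right)^{d-1}\leq Ce^{-dk/n},
\end{equation}
and so~\(\E\xi_s^2\leq Cn^{-2}e^{-dk/n}.\)

For~\(1\leq s\leq n-d,\) the conditional mean of~\(\xi_s\)
given~\(\sigma(1),\ldots,\sigma(s+d-1)\) is~\(\zeta_s=x_{\sigma(s)}\chi_s\mu_s.\)
Here~\(\mu_s\) is the average of~\(x_{\sigma(t)}\) over the~\(R=n-s-d+1\)
positions~\(t=s+d,\ldots,n.\) The variables~\(\xi_s-\zeta_s\) are martingale
differences, so
\begin{equation}\label{mart}
\Big\|\sum_{s=1}^{n-d}(\xi_s-\zeta_s)\Big\|_2\leq\frac{C\sqrt{n-d}}{n}e^{-dk/(2n)}.
\end{equation}
Given~\(\sigma(s),\) the variable~\(R\mu_s\) is a sum of~\(R\leq n-1\) draws without
replacement from a population whose first four moments are at most~\(1/(n-1)\) in
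absolute value. By Theorem~4 of Hoeffding~(1963), the mean of a continuous convex
function of such a sum is at most its mean under sampling with replacement.
Expanding the fourth power, we get~\(\E((R\mu_s)^4\mid\sigma(s))\leq CR/n.\) The
conditional Cauchy--Schwarz inequality and~(\ref{chi_est}) now give
\[\|\zeta_s\|_2\leq C(nR)^{-3/4}e^{-dk/(4n)}.\]
Summing over~\(1\leq R\leq n-d\) and adding~(\ref{mart}), we
obtain~\(\|L\|_2\leq Cn^{-3/4}(n-d)^{1/4}e^{-dk/(4n)}.\) With~(\ref{rot}), this
proves~(\ref{fd_est}).

Treating~\(d\leq n/2\) and~\(d>n/2\) separately, we deduce that
\begin{equation}\label{fd_sum}
\sum_{d=1}^{n-1}e^{dk/(8n)}\|F_d\|_2
\leq\frac{C}{\sqrt n}\left(\frac nk+ne^{-k/16}\right)\leq\frac{C\sqrt n}{k}.
\end{equation}
Let~\(\phi(z)=e^z-1-z,\) so that~\(|\phi'(z)|\leq|z|e^{|z|}.\) By Cauchy--Schwarz
we have~\(|F_d|\leq1,\) and so the~\(d^{th}\) partial sum of~\(F\) is at most~\(d\)
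in absolute value. Applying the mean value theorem between consecutive partial sums,
\[\phi(\lambda F)\leq\lambda^2\Big(\sum_d|F_d|\Big)\Big(\sum_de^{|\lambda|d}|F_d|\Big).\]
For~\(|\lambda|\leq k/(8n),\) the estimate~(\ref{fd_sum}) therefore
gives~\(\E\phi(\lambda F)\leq C_1\lambda^2n/k^2.\)
Since~\(\E e^{\lambda F}\leq\exp(\lambda\E F+\E\phi(\lambda F)),\) we
get~(\ref{mgf}).\qed

\subsection*{Second derivatives for a universal scheme}
For the rest of this section, fix a universal scheme. Define
\[U(\uq)=\sum_{r\geq0}M_r(\uq),\qquad U_0(\uq)=\frac1{1-\bar q},\qquad
f=U_0-U,\qquad W=U_0+U.\]
Both~\(U\) and~\(U_0\) are power series with nonnegative coefficients, convergent
on~\((-1,1)^n.\) Universality says that~\(f\geq0\) on~\((0,1)^n,\)
and~\(f(u\one)=0\) for all~\(0<u<1.\)

For a tuple~\(I=(i_1,\ldots,i_k),\) possibly with repeated entries,
let~\(\partial_I=\partial_{i_1}\cdots\partial_{i_k}\)
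and~\(w_I=\partial_IW(\frac34\one).\) Positivity of the coefficients implies
\begin{equation}\label{major}
|\partial_If(\uq)|\leq\partial_IW(u\one)\qquad\text{for }\uq\in[0,u]^n,\ u<1.
\end{equation}
The function~\(u\mapsto\partial_IW(u\one)\) is nonnegative, nondecreasing and
convex on~\([0,1).\) Hence its derivative satisfies
\begin{equation}\label{step}
\sum_j\partial_j\partial_IW(u\one)\leq\frac1h\,\partial_IW((u+h)\one)
\qquad\text{for }0\leq u<u+h<1.
\end{equation}

\begin{Lemma}\label{lem_pair}
For~\(0<u<1\) the matrix~\(\nabla^2f(u\one)\) is positive semidefinite.
For~\(2\leq k\leq6\) and all~\(i_1,i_2\in[n],\) equal or not,
\begin{equation}\label{pair}
\sum_{i_3,\ldots,i_k}w_{i_1\ldots i_k}\leq\frac{C}{n^2}.
\end{equation}
\end{Lemma}
\noindent\emph{Proof of Lemma~\ref{lem_pair}}:
The first claim holds because~\(u\one\) is an interior minimum of~\(f.\) The
diagonal entries of~\(\nabla^2f(u\one)\) are at
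most~\(\partial_{ii}U_0(u\one)=2n^{-2}(1-u)^{-3}.\) By positive semidefiniteness,
all its entries obey this bound in absolute value. Since~\(W=2U_0-f,\) it follows
that~\(\partial_{ij}W(\frac78\one)\leq C/n^2.\) Now apply~(\ref{step})
with~\(h=\frac1{32},\) a total of~\(k-2\) times.\qed

The bound~(\ref{pair}) makes a second order expansion of~\(f\) accurate under
rounded Gaussian perturbations, even if they move every coordinate by a constant.

\begin{Lemma}\label{lem_gauss}
Let~\(\uq\in[\frac14,\frac12]^n\) and~\(0<s\leq\frac1{32}.\) Let~\(Z=(Z_\alpha)\) be
a centred Gaussian vector with covariance~\(\Sigma,\) and
let~\(\alpha\mapsto i(\alpha)\in[n]\) take each value at most four times.
With~\(e_i\) denoting the coordinate vectors, put
\[\Phi(z)=f\Big(\uq+s\sum_\alpha\tanh(z_\alpha)e_{i(\alpha)}\Big),\qquad
\gamma_\alpha=\E\tanh'(Z_\alpha)\in(0,1].\]
Then
\begin{equation}\label{gauss}
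\Big|\E\Phi(Z)-f(\uq)-\frac{s^2}2\sum_{\alpha,\beta}\gamma_\alpha\gamma_\beta
\Sigma_{\alpha\beta}\,\partial_{i(\alpha)i(\beta)}f(\uq)\Big|
\leq\frac Cn+\frac{C|\Sigma|^2}{n^2}.
\end{equation}
\end{Lemma}
\noindent\emph{Proof of Lemma~\ref{lem_gauss}}:
The argument of~\(f\) stays in~\([\frac18,\frac58]^n,\)
where~\(|\partial_If|\leq w_I.\) For~\(0\leq t\leq1,\) let~\(Z(t)\) be a centred
Gaussian vector whose covariance is~\(\Sigma\) with the off-diagonal entries
multiplied by~\(t.\) Put~\(\varphi(t)=\E\Phi(Z(t)).\) Gaussian integration by parts
gives
\begin{align*}
\varphi'(t)&=\frac12\sum_{\alpha\neq\beta}\Sigma_{\alpha\beta}\,
\E\partial_{\alpha\beta}\Phi(Z(t)),\\
\varphi''(t)&=\frac14\sum_{\alpha\neq\beta}\sum_{\mu\neq\nu}
\Sigma_{\alpha\beta}\Sigma_{\mu\nu}\,\E\partial_{\alpha\beta\mu\nu}\Phi(Z(t)).
\end{align*}
If~\(\alpha\neq\beta,\)~\(i=i(\alpha)\) and~\(j=i(\beta),\)
then~\(\partial_{\alpha\beta}\Phi=s^2\tanh'(z_\alpha)\tanh'(z_\beta)\,\partial_{ij}f.\)
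Differentiating twice more and using~(\ref{pair}),
\[\sum_{\mu,\nu}\sup|\partial_{\alpha\beta\mu\nu}\Phi|
\leq C\Big(w_{ij}+\sum_kw_{ijk}+\sum_{k,l}w_{ijkl}\Big)\leq\frac C{n^2}.\]
As~\(2|\Sigma_{\alpha\beta}\Sigma_{\mu\nu}|\leq\Sigma_{\alpha\beta}^2+\Sigma_{\mu\nu}^2,\)
we get~\(|\varphi''|\leq C|\Sigma|^2/n^2.\) It remains to
evaluate~\(\varphi(0)\) and~\(\varphi'(0).\)

At~\(t=0,\) the displacement~\(\xi=s\sum_\alpha\tanh(Z_\alpha(0))e_{i(\alpha)}\)
has independent centred coordinates bounded by~\(\frac18.\) Replacing them by zero
one at a time and using Taylor's formula,
\begin{equation}\label{lind}
|\E\partial_If(\uq+\xi)-\partial_If(\uq)|\leq\sum_kw_{Ikk}.
\end{equation}
With~\(I\) empty, this gives~\(|\varphi(0)-f(\uq)|\leq C/n.\)
For~\(\alpha\neq\beta,\) weighting the law of~\(Z(0)\) by the
density~\(\tanh'(z_\alpha)\tanh'(z_\beta)/(\gamma_\alpha\gamma_\beta)\) keeps the
coordinates independent and symmetric, so~(\ref{lind}) holds under the weighted law
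too. Hence~\(\varphi'(0)\) differs from the off-diagonal part of the quadratic term
in~(\ref{gauss}) by at most
\[\sum_{\alpha,\beta}(1+\Sigma_{\alpha\beta}^2)\sum_kw_{i(\alpha)i(\beta)kk}
\leq\frac Cn+\frac{C|\Sigma|^2}{n^2}.\]
Here we used~(\ref{pair}) with the pair~\((k,k)\) for the first term and with the
pair~\((i(\alpha),i(\beta))\) for the second. The diagonal part is at
most~\(Cn^{-2}\sum_\alpha(1+\Sigma_{\alpha\alpha}^2)\) in absolute value, which
obeys the same bound.\qed

For a matrix~\(Y,\) let~\(\|Y\|_{S_k}\) be the~\(\ell^k\) norm of its singular values
and let~\(\|Y\|_{op}\) be the largest one. We apply~\(\tanh\) to vectors
coordinatewise.

\begin{Lemma}\label{lem_hess}
Let~\(Z^1,\ldots,Z^4\) be independent centred Gaussian vectors in~\(\mathbb{R}^n\)
with a common covariance~\(\Gamma.\) Suppose that~\(\Gamma_{ii}\leq1\) for all~\(i\)
and that~\(\|\Gamma\|_{op}\leq b,\) where~\(b\geq1.\) If~\(s>0\)
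and~\([u-4s,u+4s]\subseteq[\frac14,\frac12],\) then
\begin{equation}\label{x_def}
X=u\one+s\sum_{j=1}^4\tanh(Z^j)
\end{equation}
satisfies~\(\E\|\nabla^2f(X)\|_{S_1}\leq Cb/n.\)
\end{Lemma}
\noindent\emph{Proof of Lemma~\ref{lem_hess}}:
Fix~\(\uq\in[\frac14,\frac12]^n\) and choose a symmetric orthogonal matrix~\(O\)
with~\(\tr(O\nabla^2f(\uq))=\|\nabla^2f(\uq)\|_{S_1}.\) Apply
Lemma~\ref{lem_gauss} with step~\(\frac1{32}\) to~\(Z=(g,-Og),\) where~\(g\) is
standard Gaussian in~\(\mathbb{R}^n.\) Here~\(|\Sigma|^2=4n,\) and the quadratic
term in~(\ref{gauss}) equals~\(c(\tr\nabla^2f(\uq)-\|\nabla^2f(\uq)\|_{S_1}).\)
The trace is at most~\(C/n\) by~(\ref{pair}), and~\(\E\Phi(Z)\geq0\) by
universality. Therefore
\begin{equation}\label{pointwise}
\|\nabla^2f(\uq)\|_{S_1}\leq C\left(f(\uq)+\frac1n\right).
\end{equation}

Next apply Lemma~\ref{lem_gauss} at~\(u\one,\) with step~\(s,\)
to~\(Z=(Z^1,\ldots,Z^4).\) Now~\(|\Sigma|^2=4\tr\Gamma^2\leq4bn.\)
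Since~\(\nabla^2f(u\one)\) is positive semidefinite, the quadratic term is at
most~\(2s^2b\tr\nabla^2f(u\one)\leq Cb/n.\) As~\(f(u\one)=0,\) we
get~\(\E f(X)\leq Cb/n.\) Taking~\(\uq=X\) in~(\ref{pointwise}) completes the
proof.\qed

\subsection*{Sixth derivatives for a universal scheme}
For a tensor~\(a\) with six indices and~\(J\subset\{1,\ldots,6\},\) let~\(a_{[J]}\)
be the matrix with the same entries whose rows are labelled by the indices in the
positions~\(J\) and whose columns are labelled by the others. The next lemma is a
fourth moment case of the iterated noncommutative Khintchine inequality (see
Haagerup and Pisier~(1993)). We include its short proof.

\begin{Lemma}\label{lem_wick}
Let~\(g^1,\ldots,g^4\) be independent standard Gaussian vectors and define the
matrix~\(B\) by
\begin{equation}\label{b_def}
B_{ij}=\sum_{k_1,\ldots,k_4}a_{ijk_1k_2k_3k_4}\,g^1_{k_1}g^2_{k_2}g^3_{k_3}g^4_{k_4}.
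\end{equation}
Then~\(\E\|B\|_{S_4}^4\leq81|a|^2\max_J\|a_{[J]}\|_{op}^2,\) where~\(J\) ranges over
the sets with~\(1\in J\) and~\(2\notin J.\)
\end{Lemma}
\noindent\emph{Proof of Lemma~\ref{lem_wick}}:
We have~\(\|B\|_{S_4}^4=\sum B_{ij}B_{i'j}B_{i'j'}B_{ij'}.\) By Wick's formula, the
mean is a sum of~\(3^4\) terms, in which each~\(g^l\) pairs the four factors in one
of three ways. Fix one term. Merge~\(i\) with the indices paired as~\((14)(23)\)
into a single index~\(x,\) merge~\(j\) with those paired as~\((12)(34)\)
into~\(y\) and merge the remaining ones into~\(z.\) The term is then
\[\sum a_{xyz}\,a_{x'yz'}\,a_{x'y'z}\,a_{xy'z'}
=\sum K_{(x,z),(x',z')}K_{(x',z),(x,z')}\leq|K|^2.\]
Here~\(K=a_{[J]}a_{[J]}^{\top}\) and~\(J\) is the set of positions making
up~\((x,z).\) Finally,~\(|K|^2\leq\|a_{[J]}\|_{op}^2|a|^2.\)\qed

For~\(V\subseteq[n],\) let~\(|a|_V\) be the Euclidean norm of the entries of~\(a\)
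whose indices all lie in~\(V.\) For~\(0<h\leq\frac18,\) define
\begin{equation}\label{n_def}
N(h)=\min\left\{\big|\nabla^6W\big((\tfrac12-h)\one\big)\big|_V:\#V\geq(1-h)n\right\}.
\end{equation}
The lower bound in Theorem~\ref{main_thm} rests on the next estimate. The idea is
that a large sixth derivative would make the Hessian at a suitable random point
larger than Lemma~\ref{lem_hess} allows.

\begin{Lemma}\label{lem_six}
For all~\(0<h\leq\frac18,\) we have~\(N(h)\leq Ch^{-6}n^{-3/2}.\)
\end{Lemma}
\noindent\emph{Proof of Lemma~\ref{lem_six}}:
For fixed~\(n\) the function~\(N\) is bounded, so we may choose~\(h\) for
which~\(h^6N(h)\) is at least half of its supremum. It is enough to prove the bound
for this~\(h.\) By our choice,~\(N(h/2)\leq2^7N(h).\) We may also assume
that~\(N(h)\geq C_0n^{-3/2}\) for a large absolute constant~\(C_0,\) since
otherwise there is nothing to prove.

\emph{Step 1: Removing heavy detectors.}
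Put~\(u=\frac12-h.\) Let~\(V_0\) attain the minimum defining~\(N(h/2)\) and
let~\(a^+\) be the restriction of~\(\nabla^6W((u+\frac h2)\one)\) to~\(V_0^6.\)
There are at most~\(hn/2\) values of~\(i\) for which the entries of~\(a^+\) with
first index~\(i\) have sum of squares exceeding~\(2|a^+|^2/(hn).\) Removing them
from~\(V_0\) leaves a set~\(V\) with~\(\#V\geq(1-h)n.\)

Let~\(a\) be the restriction of~\(\nabla^6f(u\one)\) to~\(V^6.\) This tensor is
symmetric, and~\(|a_I|\leq a_I^+\leq w_I\) by~(\ref{major}). Since~\(f=2U_0-W\)
and~\(|\nabla^6U_0(u\one)|\leq Cn^{-3},\) we have for~\(C_0\) large that
\begin{equation}\label{a_low}
|a|\geq\frac{N(h)}2\geq n^{-3/2}\qquad\text{and}\qquad|a^+|\leq256|a|.
\end{equation}
Consequently, the~\(V\times V\) matrix
\[G=\Id+\frac n{|a|^2}\,a_{[\{1\}]}a_{[\{1\}]}^{\top}\]
satisfies~\(G_{ii}\leq C_2/h\) for all~\(i,\) with an absolute constant~\(C_2\geq1.\)

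\emph{Step 2: Choosing a spectral scale.}
Let~\((v_l)\) be an orthonormal eigenbasis of~\(G,\) with
eigenvalues~\(\lambda_l\geq1.\) Draw~\((l_1,\ldots,l_6)\) with
probability~\(\langle a,v_{l_1}\otimes\cdots\otimes v_{l_6}\rangle^2/|a|^2.\)
Because~\(\sum_{j\geq0}2^{-j/10}\) is finite, there is~\(b\in\{1,2,4,\ldots\}\) such
that the second smallest of~\(\lambda_{l_1},\ldots,\lambda_{l_6}\) lies
in~\([b,2b)\) with probability at least~\(cb^{-1/10}.\) The random tuple is
exchangeable. So, with at least~\(\frac1{15}\) of that probability, the first two
eigenvalues are less than~\(2b\) and the other four are at least~\(b.\)

Let~\(P\) and~\(Q\) be the spectral projections of~\(G\) for the
intervals~\([1,2b)\) and~\([b,\infty),\) respectively, and set
\[a'=(P\otimes P\otimes Q\otimes Q\otimes Q\otimes Q)\,a,\qquad\kappa=|a'|/|a|.\]
We have shown that
\begin{equation}\label{kappa}
cb^{-1/20}\leq\kappa\leq1.
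\end{equation}

Let~\(g^1,\ldots,g^4\) be independent standard Gaussian vectors in~\(\mathbb{R}^V\)
and let~\(B\) be the matrix~(\ref{b_def}) formed from~\(a'.\) If~\(J=\{1\}\)
or~\(J^c=\{2\},\) then~\(\|a'_{[J]}\|_{op}^2\leq2b|a|^2/n\) by the definition
of~\(P.\) For every other~\(J\) in Lemma~\ref{lem_wick}, both~\(J\) and~\(J^c\) have
at least two elements. By~(\ref{pair}), all absolute row and column sums
of~\(a_{[J]}\) are then at most~\(C/n^2.\) Projections do not increase the operator
norm, so~(\ref{a_low}) gives
\[\|a'_{[J]}\|_{op}^2\leq\|a_{[J]}\|_{op}^2\leq Cn^{-4}\leq C|a|^2/n.\]
Lemma~\ref{lem_wick} now yields
\begin{equation}\label{b_est}
\E\|B\|_{S_4}^4\leq\frac{Cb|a|^4}n.
\end{equation}

\emph{Step 3: The Hessian at a random point.}
Set
\[\epsilon=\frac\kappa{2560},\qquad s=\frac{\epsilon h}{16},\qquad
\rho=\left(\frac{\epsilon hb}{C_2}\right)^{1/2},\qquad Z^j=\rho\,Qg^j,\]
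with~\(Z^j\) extended by zero outside~\(V.\) Since~\(G-bQ\) is positive
semidefinite, the covariance~\(\Gamma=\rho^2Q\) has diagonal entries at
most~\(\epsilon.\) Also~\(\|\Gamma\|_{op}\leq b\) and~\(4s\leq h/4.\) Thus
Lemma~\ref{lem_hess} applies to the point~\(X\) defined in~(\ref{x_def}).
Let~\(Y_0(g^1,\ldots,g^4)\) be the~\(V\times V\) block of~\(\nabla^2f(X)\) and let
\[Y=\frac1{16}\sum_{\theta\in\{\pm1\}^4}\theta_1\theta_2\theta_3\theta_4\,
Y_0(\theta_1g^1,\ldots,\theta_4g^4)\]
be the part of~\(Y_0\) that is odd in each~\(g^j.\) Passing to a block does not
increase the trace norm, so
\begin{equation}\label{y_one}
\E\|Y\|_{S_1}\leq Cb/n.
\end{equation}

By the chain rule,
\begin{equation}\label{chain}
\nabla_{g^1}\cdots\nabla_{g^4}Y_0
=(s\rho)^4(\Id\otimes\Id\otimes Q\otimes Q\otimes Q\otimes Q)\,\tilde a,
\end{equation}
where for~\(I=(i,j,k_1,\ldots,k_4)\in V^6,\)
\[\tilde a_I=\partial_If(X)\prod_{l=1}^4\tanh'(Z^l_{k_l}).\]
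By~(\ref{major}) we have~\(|\tilde a_I|\leq a_I^+\) at every point. The
corresponding derivative of~\(Y\) is an average of~\(16\) values of~(\ref{chain}).
Recall the Gaussian Poincar\'e inequality~\(\E\phi(g)^2\leq\E|\nabla\phi(g)|^2\) for
smooth~\(\phi\) of mean zero. By oddness, it applies to~\(Y\) in each
of~\(g^1,\ldots,g^4\) in turn, and gives
\begin{equation}\label{y_two}
\E|Y|^2\leq(s\rho)^8|a^+|^2\leq C(s\rho)^8|a|^2.
\end{equation}

We next show that~\(Y\) is correlated with~\(B.\) Each coordinate of~\(X\) is
within~\(4s\leq h/4\) of~\(u.\) So~(\ref{major}) and~(\ref{step}) give
\[|\partial_If(X)-a_I|\leq4s\sum_j\partial_j\partial_IW\big((u+\tfrac h4)\one\big)
\leq\frac{16s}h\,a_I^+=\epsilon a_I^+.\]
Since~\(0\leq1-\tanh'(z)\leq z^2,\) we also
have~\(\E(1-\prod_l\tanh'(Z^l_{k_l}))\leq4\epsilon.\) Together
with~(\ref{a_low}), these bounds imply
\[|\E\tilde a-a|\leq5\epsilon|a^+|\leq\kappa|a|/2.\]
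The matrix~\(B\) is linear in each~\(g^j,\)
so~\(\E\langle Y,B\rangle=\E\langle Y_0,B\rangle.\) We integrate by parts in
each~\(g^j\) and use~(\ref{chain}). The tensor~\(a'\) is fixed by the projection
in~(\ref{chain}) and~\(\langle a,a'\rangle=|a'|^2=\kappa^2|a|^2.\) Therefore
\begin{equation}\label{corr}
\E\langle Y,B\rangle=(s\rho)^4\langle\E\tilde a,a'\rangle
\geq\tfrac12(s\rho)^4\kappa^2|a|^2.
\end{equation}

\emph{Step 4: Comparing the estimates.}
By von Neumann's trace inequality,~\(\langle Y,B\rangle\) is at most the sum of the
products of the ordered singular values of~\(Y\) and~\(B.\) H\"older's inequality
then gives
\[\big(\E\langle Y,B\rangle\big)^2
\leq\E\|Y\|_{S_1}\,\big(\E|Y|^2\big)^{1/2}\big(\E\|B\|_{S_4}^4\big)^{1/2}.\]
Inserting~(\ref{b_est}),~(\ref{y_one}),~(\ref{y_two}) and~(\ref{corr}), we find
\[(s\rho)^4\kappa^4|a|\leq C(b/n)^{3/2}.\]
Since~\((s\rho)^4=c\,\kappa^6h^6b^2,\) it follows from~(\ref{kappa}) that
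\[N(h)\leq2|a|\leq Ch^{-6}n^{-3/2}\,\kappa^{-10}b^{-1/2}\leq Ch^{-6}n^{-3/2},\]
as required.\qed

\section{Proof of Theorem~\ref{main_thm}}\label{pf1}
\noindent\emph{Proof of~\((a1)\)}:
Draw~\(m\) independent uniformly random rings~\(\sigma_1,\ldots,\sigma_m\) and put
\[\Delta(A,x)=\frac1m\sum_{l=1}^mF(\sigma_l,A,x)-\E_\sigma F(\sigma,A,x).\]
Fix~\(A\) with~\(\#A=k\geq1\) and a unit vector~\(x\perp\one.\)
Let~\(\delta=\eta/12.\) Markov's inequality and Lemma~\ref{lem_mgf}
with~\(\lambda=\pm\delta k/(2C_1n)\) give
\[\PP\left(|\Delta(A,x)|>\frac\delta k\right)
\leq2\exp\left(-\frac{m\delta^2}{4C_1n}\right).\]
The unit sphere of~\(\one^\perp\) has a~\(\frac14\)-net with at most~\(9^n\) points,
and the maximum absolute value of a quadratic form on the sphere is at most twice
its maximum on such a net (Vershynin~(2018), Chapter~4). We take a union bound over
the net and over the nonempty sets~\(A.\) For~\(m=\lceil Cn^2/\eta^2\rceil\)
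with~\(C\) large, we conclude that there is a list of rings for which
\begin{equation}\label{good}
|\Delta(A,x)|\leq\frac{\eta|x|^2}{6\,\#A}\leq\frac{\eta|x|^2}{3(\#A+1)}
\end{equation}
for all nonempty~\(A\) and all~\(x\perp\one.\) Recall also
that~\(\Delta(\emptyset,x)=0.\)

Fix this list and consider its ring scheme. For any configuration, with the notation
of Lemma~\ref{lem_ring}, the relations~(\ref{ring_id}),~(\ref{good})
and~(\ref{gain}) give
\[\Lambda|T(\up)-T_{sh}(\up)|\leq\E_A|\Delta(A,x)|
\leq\frac{\eta|x|^2}3\,\E_A\frac{\ind(A\neq\emptyset)}{\#A+1}
\leq\eta\Lambda\left(\frac1{\bar p}-T_{sh}(\up)\right).\]
This is~(\ref{main_up}), and~\(T(\up)\leq1/\bar p\) follows
because~\(\eta\leq1.\)\qed

\noindent\emph{Proof of~\((a2)\)}:
Fix a universal scheme. Let~\(\mathcal{I}=(\Pi(1),\ldots,\Pi(6))\) and
let~\(\beta(I)=\PP(\mathcal{I}=I).\) The term~\(M_6\) of~\(U\) contains the
monomial~\(\beta(I)q_{i_1}\cdots q_{i_6}.\) Since all coefficients are nonnegative,
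\begin{equation}\label{beta}
\beta(I)\leq\partial_IW(u\one)\qquad\text{for all }0\leq u<1.
\end{equation}
In particular,~(\ref{pair}) shows that~\(\PP(\Pi(t)=i)\leq C/n\) for all~\(i\) and
all~\(t\leq6.\)

Given~\(\lambda\geq1,\) let~\(h=\frac18\lambda^{-1/13}\) and let~\(V\) attain the
minimum in~(\ref{n_def}). Then~\(\PP(\mathcal{I}\notin V^6)\leq Ch.\)
By~(\ref{beta}) and Lemma~\ref{lem_six},
\[\PP\big(n^3\beta(\mathcal{I})>\lambda\big)
\leq Ch+\frac{n^3}\lambda\sum_{I\in V^6}\beta(I)^2
\leq Ch+\frac{C}{\lambda h^{12}}\leq C\lambda^{-1/13}.\]
Hence
\[3\log_2n-H(\mathcal{I})=\E\log_2\big(n^3\beta(\mathcal{I})\big)
\leq\int_0^\infty C\,2^{-t/13}\,dt\leq C,\]
which is~(\ref{main_low}).

A scheme supported on~\(K\) sequences has~\(H(\mathcal{I})\leq H(\Pi)\leq\log_2K,\)
and the scheme in~\((a1)\) with~\(\eta=1\) has~\(K\leq Cn^3.\) The last assertion of
the theorem follows.\qed

\section{Proof of Theorem~\ref{strong_thm}}\label{pf2}
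Suppose that~\(\Pi\) is strongly universal. By
continuity,~\(M_r(\uq)\leq\bar q^{\,r}\) on all of~\([0,1]^n.\) Taking~\(\uq\) to be
the indicator vector of~\(\{i_1,\ldots,i_r\},\) we get
\[\PP\big(\Pi(1)=i_1,\ldots,\Pi(r)=i_r\big)\leq(r/n)^r.\]
For~\(r=\lfloor n/e\rfloor\geq1\) the right side is at most~\(e^{-r},\) and
so~\(H(\Pi)\geq r\log_2e.\) This bound is trivial if~\(r=0.\)

For the construction, consider the ring scheme of~\(m\) independent uniformly random
rings. It has~\(M_0=1,\)~\(M_1=\bar q\) and~\(M_{r+n}=q_*M_r\leq\bar q^{\,n}M_r.\)
By homogeneity, it is therefore enough to ensure that~\(M_r\leq1\)
for~\(2\leq r<n\) on the simplex~\(\mathcal{S}=\{\uq\geq0:\sum_iq_i=n\}.\)

The mean of~\(M_r\) over the choice of rings is~\(E_r,\) the~\(r^{th}\) elementary
symmetric polynomial divided by~\(\binom nr.\) Maclaurin's inequality states
that~\(E_r^{1/r}\) is nonincreasing in~\(r.\) On~\(\mathcal{S},\)
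where~\(E_1=1,\) it gives
\begin{equation}\label{mac}
E_r(\uq)\leq E_2(\uq)=1-\frac{|\uq-\one|^2}{n(n-1)}\qquad\text{for }r\geq2.
\end{equation}
At~\(\one,\) both~\(M_r\) and~\(E_r\) equal~\(1\) and have all first partial
derivatives equal to~\(r/n.\) Suppose that~\(D_r=M_r-E_r\) satisfies
\begin{equation}\label{hess_small}
|\partial_{ij}D_r|\leq n^{-3}\quad\text{on }\mathcal{S},
\text{ for all }i,j\text{ and all }2\leq r<n.
\end{equation}
Taylor's formula then gives~\(|D_r(\uq)|\leq|\uq-\one|^2/(2n^2),\)
and~\(M_r\leq1\) follows from~(\ref{mac}).

It remains to find rings satisfying~(\ref{hess_small}). Let~\(\Omega=e^{n/e}.\) By
the arithmetic-geometric mean inequality, a product of~\(j\geq1\) distinct
coordinates is at most~\((n/j)^j\leq\Omega\) on~\(\mathcal{S}.\) So for a single
ring, every partial derivative of~\(M_r,\) of any order, takes values
in~\([0,\Omega]\) on~\(\mathcal{S}.\) The mean of~\(\partial_{ij}M_r\) is at
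most~\(\binom n{r-2}E_{r-2}/\binom nr\leq n^2,\) and its variance is thus at
most~\(\Omega n^2.\) For~\(m\) rings and a fixed~\(\uq\in\mathcal{S},\) Bernstein's
inequality gives
\[\PP\left(|\partial_{ij}D_r(\uq)|>\frac1{2n^3}\right)
\leq2\exp\left(-\frac{cm}{\Omega n^8}\right).\]
The bound on the third derivatives shows that~\(\partial_{ij}D_r\)
is~\(\Omega\)-Lipschitz on~\(\mathcal{S}\) for the~\(\ell^1\) distance. In this
distance,~\(\mathcal{S}\) has a~\((2\Omega n^3)^{-1}\)-net with at
most~\((C\Omega n^4)^n\leq e^{Cn^2}\) points. A union bound over the net and
over~\(i,j,r\) shows that~(\ref{hess_small}) holds with positive probability
when~\(m=\lceil C\Omega n^{10}\rceil\) and~\(C\) is large. The resulting scheme has
entropy at most~\(\log_2(mn)=(n/e)\log_2e+O(\log n).\)\qed

\end{document}
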